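# Soft modes of random elastic networks from a coercivity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disordered solids near the jamming transition have an excess of low-frequency vibrations. A standard mean-field model for them is a sparse random graph whose edges are springs with independent random directions in $\mathbb R^d$. We determine its low-frequency spectrum in every dimension $d\ge2$. On the $2d$-regular graph, the fraction of frequencies below $\omega$ is asymptotic to $\sqrt2\,d\,\omega/(\pi\sqrt{d^2-1})$. When a small fraction of the degrees is changed, this plateau ends at a frequency proportional to the excess coordination, and we find the constant and the whole crossover function. On the rigid side we identify the exponent at the lowest frequencies. On the floppy side we prove decay faster than every power. The last two results rest on a coercivity condition like the one used in learning interaction kernels.

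## 1 Introduction

Networks of particles held together by central forces describe granular packings, foams, emulsions, gels and glasses. In $\mathbb R^d$ they become rigid when the mean number $z$ of contacts per particle reaches Maxwell's value $2d$. Simulations show three features of the density of vibrational frequencies. At $z=2d$ it has a plateau extending to zero frequency [2]. For $z>2d$ the plateau ends at a frequency proportional to $z-2d$ [3]. At the lowest frequencies, stable glasses show a power law, usually $\omega^4$ [4].

Can these laws be derived from a microscopic model? Parisi [5] and Benetti, Parisi, Pietracaprina and Sicuro [6] proposed one in which the contacts form a random graph and their directions are independent. The numerical solution in [6] shows the plateau, and a power law whose exponent depends on the distribution of the degrees. To our knowledge, none of the three laws has been proved in this model at finite $d$, and their constants and exponents have not been determined.

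A related question arises in statistical learning. To estimate an interaction kernel from trajectories, Lu, Zhong, Tang and Maggioni [1] need to know that the pair forces acting on an agent cannot cancel. Their *coercivity condition* bounds the squared resultant from below by the squared pair forces. They verify it by isolating one agent and using the exchangeability of the Gaussian vectors around it.

A soft mode of positive frequency corresponds to pair forces that almost cancel, so counting soft modes amounts to measuring how coercivity fails. We show that away from $z=2d$ coercivity holds with a random weight, whose lower tail controls the number of soft modes. At $z=2d$, the contact directions weighted by the square roots of their effective stiffnesses become Gaussian, and exchangeability excludes any other limit. Our inequality (2) is a weighted analogue of the coercivity condition of [1].

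## 2 Counting soft modes

Fix $d\ge2$ and an integer $K$. Let $Z$ be a random variable in $\{2,\dots,K\}$, with mean $z$ and smallest possible value $z_0$. Let $G_N$ be a uniform simple graph on $N$ vertices with prescribed degrees at most $K$, whose empirical law tends to that of $Z$. Each edge carries an independent uniform unit vector $e_{ij}=-e_{ji}\in\mathbb R^d$. For displacements $q$ and pair forces $\varphi$, put

$$(Rq)_{ij}=\langle q_i-q_j,e_{ij}\rangle,\qquad (R^*\varphi)_i=\sum_{j\sim i}\varphi_{ij}e_{ij}.$$

The squared frequencies are the eigenvalues of $L=R^*R$, and $\|L\|\le 2K$. The nonzero ones are also the eigenvalues of $RR^*$, the normal matrix for recovering pair forces from their resultants by least squares.

The empirical spectral law of $L$ converges to a deterministic probability measure $\nu$ (see Sec. 3.1). We study the fraction of modes with frequency at most $\omega$,

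$$\mathcal N(\omega):=\nu([0,\omega^2]).$$

### 2.1 Three regimes

- *Floppy*: $Z\le2d$ and $z<2d$.
- *Nearly isostatic*: $Z\ge d+2$ and $\mathbb P(Z\neq2d)$ is small or zero.
- *Rigid*: $Z\ge2d$ and $z>2d$.

Every regular graph of degree at least two falls in one of these regimes.

### 2.2 Example: three dimensions

For $d=3$, our results give $\mathcal N(\omega)\sim 3\omega/(2\pi)$ on the 6-regular graph. If a small fraction of the degrees is changed to 5 or 7, the plateau ends at $|z-6|/9$.

On the 7-regular graph $\mathcal N(\omega)\asymp\omega^5$, which is the integrated form of the $\omega^4$ law. This law is not universal in the model. A mixture of degrees 6 and 7 gives $\mathcal N(\omega)\asymp\omega^4$, and the 8-regular graph gives $\mathcal N(\omega)\asymp\omega^6$.

## 3 Spectral Theory

### 3.1 Probability measures adapted to the network

The graphs $G_N$ converge locally in probability to the unimodular Galton–Watson tree $T$ [7, Ch. 4]. Its root $o$ has $Z$ children. Every other vertex has an independent number $n$ of children, where $\mathbb P(n=k-1)=k\,\mathbb P(Z=k)/z$.

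From now on, $R$ and $L$ act on square-summable vectors on $T$. Spectral moments are averages of bounded local functions, so the spectral laws converge in probability to the measure $\nu$ given by

$$G(\eta):=\int\frac{\nu(d\lambda)}{\lambda+\eta}=\frac1d\,\mathbb E\operatorname{tr}A,\qquad A:=\big((L+\eta)^{-1}\big)_{oo},\quad \eta>0 .$$

Let $T_{j\to i}$ be the component of $j$ after the edge $ij$ is deleted. The *compliance* of this branch is

$$a_{j\to i}:=e_{ij}^\top\big((L(T_{j\to i})+\eta)^{-1}\big)_{jj}\,e_{ij}\in(0,1/\eta].$$

We write $a$ for the compliance of a branch attached to the root, and $a'$ for an independent copy. As $\eta$ decreases, $a$ increases and $\eta a$ decreases.

Given independent uniform unit vectors $e_0,e_1,\dots$, define, for $\delta,x_k\ge0$,

$$\Phi_\delta(x_1,\dots,x_n):=\inf\Big\{\delta|u|^2+\sum_{k=1}^nx_k\langle u,e_k\rangle^2:\ \langle u,e_0\rangle=1\Big\}.$$

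When $B=\delta I+\sum_kx_ke_ke_k^\top$ is invertible, this equals $1/(e_0^\top B^{-1}e_0)$. For any $t>0$, the rescaled stiffness $X=t/(1+a)$ satisfies

$$\frac1X\overset{\rm law}=\frac1t+\frac1{\Phi_{\eta t}(X_1,\dots,X_n)}.\tag{1}$$

Here the $X_k$ are independent copies of $X$, independent of $n$ and of the directions. This is the cavity equation of [5, 6], which we derive in Sec. 5.1.

### 3.2 Stiffness: the coercivity condition

A bounded operator on $T$ is *equivariant* if it is a measurable function of the tree and its directions that commutes with isomorphisms and ignores the root.

**Definition 3.1 (Coercivity condition).** An operator $H$ is *coercive with weight $V$* if $H\succeq V$, where $V$ is equivariant and block diagonal with positive definite blocks.

In [1] the weight is a constant. Here it has to be random.

**Theorem 3.1.**

(a) *In the floppy regime, $b_{j\to i}=\lim_{\eta\downarrow0}\eta a_{j\to i}$ is positive, $\mathbb Eb^{-p}<\infty$ for every $p>0$, and almost surely, for all $\varphi$,*

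$$\sum_i\Big|\sum_{j\sim i}\varphi_{ij}e_{ij}\Big|^2\ \ge\ \frac14\sum_{\{i,j\}}\min(b_{i\to j},b_{j\to i})^2\,\varphi_{ij}^2 .\tag{2}$$

(b) *In the rigid regime there are weights $\gamma_{j\to i}\in(0,1]$, given by one rotation-invariant function of $(e_{ij},T_{j\to i})$, such that almost surely, for all $q$,*

$$\sum_{\{i,j\}}\langle q_i-q_j,e_{ij}\rangle^2\ \ge\ \frac1{8K+6}\sum_i\sum_{j\sim i}\gamma_{j\to i}\langle q_i,e_{ij}\rangle^2 .\tag{3}$$

*Moreover, $\mathbb E\gamma^{-\theta/2}<\infty$ for $0<\theta<1$, and also for $\theta=1$ unless $(d,z_0)=(2,4)$.*

Both inequalities say that the cross terms cannot cancel the diagonal ones. Near $z=2d$ their place is taken by the following lemma.

**Lemma 3.2.** *The law $\chi^2_d$ is the only law on $[0,\infty)$ with mean $d$ and finite third moment that satisfies*

$$X\overset{\rm law}=\Phi_0(X_1,\dots,X_{2d-1}).\tag{4}$$

The proof couples a solution with $2d$ exchangeable Gaussian vectors. Exchanging two of them shows that a variational inequality is an equality.

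### 3.3 Sharp rates at low frequency

Set

$$\kappa:=\frac d{\sqrt{2(d^2-1)}},\qquad \omega_*:=\frac{|z-2d|}{4d\kappa}.$$

**Theorem 3.3.** *Suppose $d+2\le Z\le K$. As $\omega\to0$ and $\mathbb P(Z\ne2d)\to0$, at arbitrary relative speeds,*

$$\mathcal N(\omega)=\Big(1-\frac z{2d}\Big)_++\frac{2\kappa}\pi\int_0^\omega\Big(1-\frac{\omega_*^2}{s^2}\Big)_+^{1/2}ds+o(\omega).$$

*In particular, on the $2d$-regular graph,*

$$\lim_{\omega\downarrow0}\frac{\mathcal N(\omega)}\omega=\frac{\sqrt2\,d}{\pi\sqrt{d^2-1}} .$$

The next theorem describes the lowest frequencies for a fixed degree law, on which the constants may depend.

**Theorem 3.4.** *Let $0<\omega\le1$.*

(a) *In the floppy regime, $\mathcal N(0)=1-z/(2d)$, and $0<\mathcal N(\omega)-\mathcal N(0)\le C_p\,\omega^p$ for every $p>0$.*

(b) *In the rigid regime there are $c,C>0$ such that*

$$c\,\omega^{z_0-d+1}\le\mathcal N(\omega)\le C\,\omega^{z_0-d+1}.$$

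*In the single case $(d,z_0)=(2,4)$, the upper bound is replaced by $C_\varepsilon\,\omega^{3-\varepsilon}$ for every $\varepsilon>0$.*

The scaling $\omega_*\propto z-2d$ was explained by the cutting argument of Wyart, Nagel and Witten [8]. The square-root shape of the crossover was predicted by effective medium theory [9, 10], which replaces the local stiffness by a single number. Here the local stiffness keeps fluctuating at the transition, with a $\chi^2_d$ law. The predicted shape survives, and these fluctuations determine $\kappa$.

In infinite dimension the spectrum follows a Marchenko–Pastur law [5, 11]. Pernici and Cicuta [12] proved this for Erdős–Rényi contacts. Our plateau height tends to the Marchenko–Pastur value $\sqrt2/\pi$ as $d\to\infty$.

The closest rigorous work at finite $d$ is that of Peled [13]. He counts the zero modes of generic frameworks on sparse random graphs by a recursion on the limiting tree. The value of $\mathcal N(0)$ above is the analogue of his result, and what is new concerns positive frequencies.

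Several tools are borrowed. The passage to the tree follows Bordenave and Lelarge [14]. The proof of Theorem 3.1 adapts the supersolution method for Hardy inequalities. Deducing that a quantity on a tree is constant from equality in a convexity bound recalls Aizenman, Sims and Warzel [15]. The lower bound in Theorem 3.4(b) comes from particles with nearly coplanar contacts, a mechanism familiar from buckling in packings [16].

## 4 Discussion and Conclusion

We have derived the plateau, its crossover and the low-frequency exponent of the mean-field network in every dimension $d\ge2$. The statements concern the integrated density of states. We do not prove that $\nu$ has a density, and we do not treat prestress or actual packings, whose contacts are correlated. Fixed degree laws with mass on both sides of $2d$ also remain open.

---

# Supplemental Information (SI)

## 5 Proofs

Almost surely, any $d$ of the directions are linearly independent. We use this without comment.

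### 5.1 The recursion and a sum rule

Label the neighbours of the root $1,\dots,Z$, and write $e_j=e_{oj}$, $a_j=a_{j\to o}$ and $\hat a_j=a_{o\to j}$.

The number $u^\top A^{-1}u$ is the minimum of $\|Rq\|^2+\eta\|q\|^2$ subject to $q_o=u$. This minimization splits over the branches. For positive definite $B$,

$$\min_v\big\{\langle u-v,e\rangle^2+v^\top B^{-1}v\big\}=\frac{\langle u,e\rangle^2}{1+e^\top Be}.$$

Applying this in $T$ and in $T_{i\to j}$ gives

$$A^{-1}=\eta I+\sum_{j=1}^Z\frac{e_je_j^\top}{1+a_j},\qquad a_{i\to j}=e_{ij}^\top\Big(\eta I+\sum_{k\sim i,\,k\ne j}\frac{e_{ik}e_{ik}^\top}{1+a_{k\to i}}\Big)^{-1}e_{ij}.\tag{5}$$

Given $Z$, the pairs $(e_j,T_{j\to o})$ are i.i.d. The law of each pair is invariant under a simultaneous rotation of all its directions. Hence **any rotation-invariant function of the pair is independent of $e_j$**.

This applies to $a_j$, viewed as a function of $\eta$, and proves (1). It also shows that $a_j$ and $\hat a_j$ are independent given $Z$. By size-biasing, for bounded $f$,

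$$\mathbb E\sum_{j=1}^Zf(a_j,\hat a_j)=z\,\mathbb Ef(a,a').\tag{6}$$

Taking the trace of $AA^{-1}$ and using the Sherman–Morrison formula, we get

$$\eta\operatorname{tr}A+\sum_{j=1}^Zx_j=d,\qquad x_j:=\frac{e_j^\top Ae_j}{1+a_j}=\frac{\hat a_j}{1+a_j+\hat a_j}.\tag{7}$$

By (6) and the symmetry between $a$ and $a'$,

$$\eta G(\eta)+\frac{z-2d}{2d}=\frac z{2d}\,\mathbb E\frac1{1+a+a'}.\tag{8}$$

### 5.2 The three regimes

**Lemma 5.1.** *Almost surely, as $\eta\downarrow0$:*

- (a) *if $Z\le2d$, then $a\to\infty$;*
- (b) *in the floppy regime, $\lim\eta a>0$;*
- (c) *if $Z\equiv2d$, then $\eta a\to0$;*
- (d) *in the rigid regime, $\lim a<\infty$.*

*Proof.* Call a compliance *stiff* in the first sense if $\lim a<\infty$, and in the second sense if $\lim\eta a=0$. Fix either sense. Let $\rho$ be the probability that $a$ is stiff, and let $S$ count the stiff $a_j$.

We claim that $\hat a_j$ is stiff exactly when at least $d$ of the $a_k$ with $k\ne j$ are stiff. If $d$ of them are stiff, their directions span $\mathbb R^d$, and (5) shows that $\hat a_j$ is stiff. Otherwise, choose a unit vector $u$ orthogonal to the stiff directions $e_k$, $k\neq j$, with $\langle u,e_j\rangle\ne0$. Then

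$$\hat a_j\ge\frac{\langle u,e_j\rangle^2}{\eta+\sum_{k\ne j\text{ not stiff}}(1+a_k)^{-1}},$$

so $\hat a_j$ is not stiff.

On $\{S>d\}$ we have $\eta A\to0$, and $x_j\le\hat a_j/a_j\to0$ whenever $a_j$ is not stiff. Also, $a_j$ and $\hat a_j$ are both stiff exactly when $a_j$ is stiff and $S>d$. Thus (6), (7) and bounded convergence give

$$d\,\mathbb P(S>d)=\frac z2\lim_{\eta\downarrow0}\mathbb E\Big[\frac{a+a'}{1+a+a'};\ \text{both stiff}\Big]\le\frac{z\rho^2}2=\frac12\mathbb E[S;\,S>d].\tag{9}$$

(a) Use the first sense. If $\rho>0$, the inequality in (9) is strict, which contradicts $S\le2d$.

(b) Use the second sense, and suppose $\rho>0$. By (9), $\{S>d\}$ has positive probability and $S=2d$ almost surely on it. If $\rho<1$, then $S=d+1<2d$ has positive probability, a contradiction. If $\rho=1$, then $S=Z$ and $z=\mathbb E[Z;Z>d]$. This forces $Z\equiv2d$, which is excluded.

(c) By (a) and (8), $\eta G\to0$. In the second sense, $\eta A$ has a positive definite limit on $\{S=0\}$. Hence $(1-\rho)^{2d}=0$.

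(d) Use the first sense. On $\{S<d\}$ no $\hat a_j$ is stiff, so $x_j\to1$ whenever $a_j$ is stiff. Both $a_j$ and $\hat a_j$ fail to be stiff exactly when $a_j$ is not stiff and $S<d$. By (6), the expected sum of $x_j$ over such indices tends to

$$\frac z2(1-\rho)^2=\frac12\mathbb E[Z-S;\,S<d].$$

So (7) gives $d\,\mathbb P(S<d)\ge\frac12\mathbb E[Z+S;\,S<d]$. Therefore $S=0$ and $Z=2d$ almost surely on $\{S<d\}$. If $0<\rho<1$, then $S=1<d$ has positive probability. If $\rho=0$, then $Z\equiv2d$. Hence $\rho=1$. ∎

By (6) and unimodularity, these conclusions hold almost surely on every directed edge of $T$.

### 5.3 Small eigenvalues and moments

**Lemma 5.2.** *Let $\gamma_1,\dots,\gamma_m\in(0,1]$ be i.i.d. and independent of the independent uniform directions $e_1,\dots,e_m$. For $\varepsilon,\theta\in(0,1]$,*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{k=1}^m\gamma_ke_ke_k^\top\Big)\le\varepsilon^2\Big)\le C_{d,m}\,\varepsilon^{m\theta-d+1}\big(\mathbb E\gamma_1^{-\theta/2}\big)^m .$$

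*Proof.* Take an $\varepsilon$-net of the sphere with at most $C\varepsilon^{1-d}$ points. On the event in question, some point $u$ of the net satisfies $|\langle u,e_k\rangle|\le2\varepsilon\gamma_k^{-1/2}$ for all $k$. For fixed $u$ we have $\mathbb P(|\langle u,e_k\rangle|\le s)\le C\min(1,s)\le Cs^\theta$. Independence and a union bound finish the proof. ∎

**Lemma 5.3.** *Consider a family of degree laws on $\{2,\dots,K\}$ and parameters with $1\le t\le1/\eta$. Let $X=t/(1+a)$.*

- (a) *If $X$ is tight over the family, then $\sup\mathbb EX^p<\infty$ for every $p>0$.*
- (b) *If $Z\ge d+2$ and $1/X$ is tight, then $\sup\mathbb EX^{-p}<\infty$ for $0<p<1/2$.*

*Proof.* For each member of the family, $X$ and $1/X$ are bounded, so the moments below are finite.

For $Y\ge0$, let $Y^{(1)}$ and $Y^{(2)}$ be the largest and second largest of $n\le K$ independent copies, with $Y^{(2)}=0$ if $n=1$. For every $M$,

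$$\mathbb E(Y^{(2)})^p\le K^2\,\mathbb E\min(Y,Y')^p\le K^2\big(M^p+\mathbb P(Y>M)\,\mathbb EY^p\big).\tag{10}$$

(a) By (1), $X$ is stochastically dominated by $\Phi=\Phi_{\eta t}(X_1,\dots,X_n)$. The choice $u=e_0$ gives $\Phi\le1+KX^{(1)}$.

Let $k$ be an index of the largest $X_k$, and let $\vartheta$ be the angle between $e_0$ and $e_k$. This angle has a fixed law and is independent of $n,X_1,X_2,\dots$. Taking $u$ along the projection of $e_0$ onto $e_k^\perp$ gives $\Phi\le(1+KX^{(2)})/\sin^2\vartheta$. Hence

$$\mathbb EX^p\le C_{p,K}\Big[\mathbb P(\sin\vartheta\le\varepsilon)(1+\mathbb EX^p)+\varepsilon^{-2p}\big(1+\mathbb E(X^{(2)})^p\big)\Big].$$

Choose $\varepsilon$ small, and then $M$ large in (10). By tightness, the coefficient of $\mathbb EX^p$ on the right can be made at most $1/2$ throughout the family.

(b) Put $Y=1/X$. In (1), keep only the $d$ indices with the smallest $Y_k$. Since $n\ge d+1$, these values are at most $Y^{(2)}$.

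Let $\Xi$ be the inverse of $\lambda_{\min}(\sum e_ke_k^\top)$, where the sum is over these indices. It is independent of the $Y_k$, and Lemma 5.2 gives $\mathbb E\,\Xi^p<\infty$ for $p<1/2$. Therefore

$$\mathbb EY^p\le1+\mathbb E\,\Xi^p\;\mathbb E(Y^{(2)})^p.$$

We conclude by (10), as before. ∎

### 5.4 The coercivity condition

**Proof of Theorem 3.1.** All operators involved are bounded, so it suffices to treat finitely supported $\varphi$ and $q$. Below, $i$ ranges over the vertices other than $o$, $j$ is the parent of $i$, and $k$ ranges over the children of $i$.

(a) By Lemma 5.1(b), $b>0$. With $t=1/\eta$, the variable $X=1/(\eta+\eta a)$ increases to $1/b$, so it is tight. Lemma 5.3(a) gives $\mathbb Eb^{-p}<\infty$.

Write $b_i=b_{i\to j}$, $\varphi_i=\varphi_{ij}$, $f=R^*\varphi$ and $M=\sum_ke_{ik}e_{ik}^\top/b_k$. By (5), $b_i=e_{ij}^\top(I+M)^{-1}e_{ij}$. Since $\varphi_ie_{ij}=f_i-\sum_k\varphi_ke_{ik}$, the Cauchy–Schwarz inequality gives, for every $u$,

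$$\varphi_i^2\langle u,e_{ij}\rangle^2\le u^\top(\tfrac12I+M)u\ \Big(2|f_i|^2+\sum_kb_k\varphi_k^2\Big).$$

Take $u=(\frac12I+M)^{-1}e_{ij}$, and use

$$(\tfrac12I+M)^{-1}\succeq(I+M)^{-1}+\tfrac12(I+M)^{-2},\qquad e_{ij}^\top(I+M)^{-2}e_{ij}\ge b_i^2 .$$

This yields

$$\big(b_i+\tfrac12b_i^2\big)\varphi_i^2\le2|f_i|^2+\sum_kb_k\varphi_k^2 .$$

After summing over $i$, every term $b_k\varphi_k^2$ on the right also occurs on the left. Hence $\sum_ib_i^2\varphi_i^2\le4\|f\|^2$, which implies (2).

(b) By Lemma 5.1(d), the compliances have finite limits as $\eta\downarrow0$. We use the same letters for the limits, which satisfy (5) with $\eta=0$. Put

$$a_i=a_{i\to j},\qquad u_i=\langle q_i,e_{ij}\rangle,\qquad s_i=\langle q_j,e_{ij}\rangle,\qquad Q=\|Rq\|^2=\sum_i(u_i-s_i)^2 .$$

By (5) and Cauchy–Schwarz, $u_i^2/a_i\le\sum_ks_k^2/(1+a_k)$. Summing gives $\sum_iu_i^2/a_i\le\sum_is_i^2/(1+a_i)$. Therefore

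$$\begin{aligned}Q&\ge\sum_i\Big[(u_i-s_i)^2+\frac{u_i^2}{2a_i}-\frac{s_i^2}{2+2a_i}\Big]\\&\ge\sum_i\Big[\frac1{1+2a_i}-\frac1{2+2a_i}\Big]s_i^2\ \ge\ \frac14\sum_i\frac{s_i^2}{(1+a_i)^2}.\end{aligned}\tag{11}$$

This controls the displacement of each vertex along the edges to its children. To control the edge to its parent, define, for every ordered pair of neighbours,

$$\beta_{j\to i}:=\min_{l\sim j,\ l\ne i}\lambda_{\min}\Big(\sum_{h\sim j,\ h\ne i,l}\frac{e_{jh}e_{jh}^\top}{(1+a_{h\to j})^2}\Big),\qquad \gamma_{j\to i}:=\min\big\{\beta_{j\to i},\,(1+a_{j\to i})^{-2}\big\}.$$

When $j$ is the parent of $i$, take for $l$ the parent of $j$, or any admissible $l$ if $j=o$. Then

$$\beta_{j\to i}\,s_i^2\le\beta_{j\to i}|q_j|^2\le\sum_{h\text{ child of }j}\frac{s_h^2}{(1+a_h)^2}.$$

By (11), $\sum_i\beta_{j\to i}s_i^2\le4KQ$. Since $u_i^2\le2(u_i-s_i)^2+2s_i^2$, we get $\sum_i\gamma_{j\to i}u_i^2\le(8K+2)Q$. Also, (11) gives $\sum_i\gamma_{i\to j}s_i^2\le4Q$. Adding the last two bounds proves (3).

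It remains to bound the moments. Lemma 5.3(b), with $t=1$, gives $\mathbb E(1+a)^{\theta/2}<\infty$ for $\theta<1$. Apply Lemma 5.2 to (5), with $m=z_0-1$ and $\theta$ close to 1. This shows that

$$\mathbb E(1+a)^s<\infty\qquad\text{for }s<(z_0-d)/2 .$$

Now apply Lemma 5.2 to $\beta$, with $m=z_0-2$ and weights $(1+a)^{-2}$.

- If $(d,z_0)\ne(2,4)$, then $z_0\ge d+3$, and we may take $\theta=1$. We get $\mathbb P(\beta\le\varepsilon^2)\le C\varepsilon^2$. Hence $\mathbb E\gamma^{-1/2}\le\mathbb E\beta^{-1/2}+\mathbb E(1+a)<\infty$.
- If $(d,z_0)=(2,4)$, we get $\mathbb P(\beta\le\varepsilon^2)\le C_\theta\,\varepsilon^{2\theta-1}$ for every $\theta<1$. Hence $\mathbb E\gamma^{-\theta/2}<\infty$ for every $\theta<1$. ∎

### 5.5 From coercivity to the number of soft modes

For equivariant operators on the direct sum of the vertex and edge spaces, let

$$\tau(B)=\frac1d\,\mathbb E\Big[\operatorname{tr}B_{oo}+\frac12\sum_{j\sim o}B_{oj,oj}\Big].$$

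By the mass transport principle, $\tau$ is a faithful positive trace [17, Sec. 5]. That is, $\tau(BB')=\tau(B'B)$, and $\tau(B^*B)>0$ unless $B=0$ almost surely.

We have $\mathcal N(\omega)=\tau(\mathbf 1_{[0,\omega^2]}(L))$. Comparing moments shows that $R^*R$ and $RR^*$ have the same spectral measure on $(0,\infty)$.

If $0\preceq V\preceq H$ are equivariant and $\lambda>0$, then

$$\tau\big(\mathbf 1_{[0,\lambda]}(H)\big)\le2\,\tau\big(\mathbf 1_{[0,2\lambda]}(V)\big).\tag{12}$$

To see this, call the two projections $E$ and $\Pi$. Then $\lambda E\succeq EVE\succeq2\lambda(E-E\Pi E)$. Hence $\tau(E)\le2\tau(E\Pi E)=2\tau(\Pi E\Pi)\le2\tau(\Pi)$.

**Proof of Theorem 3.4.** (a) Lemma 5.1(a) and (8) give $\mathcal N(0)=\lim\eta G=1-z/(2d)$. By (2), (6) and (12),

$$\tau\big(\mathbf 1_{[0,\omega^2]}(RR^*)\big)\le\frac{2z}d\,\mathbb P(b^2\le8\omega^2)\le C_p\,\omega^p .$$

This proves the upper bound, and shows that $RR^*$ has no kernel.

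For positivity, take a path of $\ell\ge4$ edges from the root. With positive probability, all its directions lie within $1/\ell$ of a fixed vector. The indicator $\varphi$ of the path then has $\|R^*\varphi\|^2\le3$ and $\|\varphi\|^2=\ell$. If $\ell>3/\omega^2$, the spectral projection above is nonzero on this event, so its trace is positive.

(b) By (3) and (12),

$$\mathcal N(\omega)\le2\,\mathbb P\Big(\lambda_{\min}\Big(\sum_{j=1}^{z_0}\gamma_{j\to o}\,e_je_j^\top\Big)\le(16K+12)\,\omega^2\Big).$$

By Sec. 5.1, the weights are i.i.d. and independent of the $e_j$. Lemma 5.2 gives $\mathcal N(\omega)\le C\omega^{z_0\theta-d+1}$ for each $\theta$ allowed in Theorem 3.1(b).

For the lower bound, note that $L\preceq2M$, where $M$ has diagonal blocks $M_i=\sum_{j\sim i}e_{ij}e_{ij}^\top$. Apply (12) with $V=L$ and $H=2M$ to get

$$\mathcal N(\omega)\ge\frac1{2d}\,\mathbb P\big(\lambda_{\min}(M_o)\le\omega^2/4\big).$$

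On $\{Z=z_0\}$, let $u$ be a unit normal to $e_1,\dots,e_{d-1}$. Each of the other $z_0-d+1$ directions independently satisfies $\langle u,e_j\rangle^2\le\omega^2/(4K)$ with probability at least $c\omega$. If all of them do, then $\lambda_{\min}(M_o)\le\omega^2/4$. ∎

### 5.6 Exchangeable Gaussian vectors

We use two standard facts [18, Sec. 3.2]. Let $W=\sum_{k=1}^mg_kg_k^\top$, where the $g_k$ are independent standard Gaussian vectors in $\mathbb R^d$. Then, for an independent unit vector $e$,

$$\frac1{e^\top W^{-1}e}\sim\chi^2_{m-d+1}\quad(m\ge d),\qquad\qquad \mathbb EW^{-1}=\frac I{m-d-1}\quad(m\ge d+2).\tag{13}$$

We also need that $\Phi_\delta(x)$ is continuous in $(\delta,x)$ on the closed orthant. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because it is monotone and homogeneous, and all points near $(\delta,x)$ dominate $(1-\varepsilon)(\delta,x)$.

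**Proof of Lemma 3.2.** If $w_k\sim\chi^2_d$ is independent of $e_k$, then $g_k=\sqrt{w_k}\,e_k$ is standard Gaussian. So (13), with $m=2d-1$, shows that $\chi_d^2$ solves (4).

Let $X$ be any solution with mean $d$ and finite third moment. The couplings of $X$ and $w\sim\chi_d^2$ form a convex, weakly compact set. Applying $\Phi_0$ to both coordinates, with the same directions, maps this set continuously into itself. Take a fixed point, which exists by the Schauder–Tychonoff theorem.

Let $(X_k,w_k)$, $0\le k\le2d-1$, be independent samples of this coupling, independent of the directions. Define

$$X'=\Phi_0(X_1,\dots,X_{2d-1}),\qquad w'=\Phi_0(w_1,\dots,w_{2d-1}).$$

Then $(X',w')$ is an independent copy of $(X_0,w_0)$. Put $\xi_k=X_k/w_k$, $\xi'=X'/w'$, and

$$W_0=\sum_{k\ge1}g_kg_k^\top,\qquad M=\sum_{k\ge1}\xi_k\,g_kg_k^\top,\qquad P_{jk}=g_j^\top(W_0+g_0g_0^\top)^{-1}g_k .$$

The minimizer defining $w'$ is $u_*=w'W_0^{-1}e_0$. By the Sherman–Morrison formula, for $k\ge1$,

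$$P_{0k}=\frac{\sqrt{w_0}}{w_0+w'}\langle u_*,g_k\rangle,\qquad\text{so that}\qquad \sigma:=\sum_{k\ge1}P_{0k}^2=\frac{w_0w'}{(w_0+w')^2}.$$

Using $u_*$ as a competitor for $X'$ gives $X'\le u_*^\top Mu_*$. After multiplication by $\sigma/w'$, this reads

$$\sigma\xi'\le\sum_{k\ge1}P_{0k}^2\,\xi_k .\tag{14}$$

Both sides of (14) have expectation $\mathbb E[\sigma\xi_0]$. On the left, exchange $(X_0,w_0)$ with $(X',w')$. In the $k$-th term on the right, exchange $(X_0,w_0,e_0)$ with $(X_k,w_k,e_k)$, which leaves $P_{0k}$ unchanged.

This expectation is finite by Hölder's inequality. Indeed, $\sigma\xi_0\le X_0/(w_0+w')$, and $\chi^2_{2d}$ has a finite moment of order $-3/2$ when $d\ge2$.

So (14) is almost surely an equality. Then $u_*$ minimizes $u^\top Mu$ on $\{\langle u,e_0\rangle=1\}$, and hence $MW_0^{-1}e_0\in\mathbb Re_0$. The vector $e_0$ is uniform and independent of $(M,W_0)$. It follows that $MW_0^{-1}=cI$ for some random $c$, that is,

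$$\sum_{k\ge1}(\xi_k-c)\,g_kg_k^\top=0 .$$

Fix $k$, and split the other $2d-2$ vectors into two groups of $d-1$, with normals $u$ and $v$. Applying $u^\top(\cdot)\,v$ gives $\xi_k=c$. The $\xi_k$ are thus independent and almost surely equal, so they are constant. The constant is 1, because $\mathbb EX=\mathbb Ew$. ∎

### 5.7 The plateau and the crossover

Theorem 3.3 follows from the next proposition.

**Proposition 5.4.** *Suppose $d+2\le Z\le K$. As $\eta\to0$ and $\mathbb P(Z\neq2d)\to0$,*

$$G(\eta)\Big(\eta G(\eta)+\frac{z-2d}{2d}\Big)\longrightarrow\kappa^2 .$$

*Proof.* We work along an arbitrary sequence of parameters.

*Step 1: the scale.* We first show that $a\to\infty$ and $\eta a\to0$ in probability. Fix $\eta_0>0$. Eventually $a(\eta)\ge a(\eta_0)$ and $\eta a(\eta)\le\eta_0a(\eta_0)$. Polynomial approximation of $(\lambda+\eta_0)^{-1}$ on $[0,2K]$ shows that $a(\eta_0)$ is a uniform limit of local functions. Its law therefore tends to its law on the $2d$-regular tree. Now let $\eta_0\to0$ and use Lemma 5.1(a) and (c).

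Choose $t$ so that $X=t/(1+a)$ has mean $d$. Then

$$\frac dt=\mathbb E\frac1{1+a}\to0,\qquad \frac d{\eta t}=\mathbb E\frac1{\eta+\eta a}\to\infty .$$

*Step 2: the limit law.* The variables $X$ have fixed mean, so they are tight. By Lemma 5.3(a), all their moments are bounded. Any subsequential limit thus has mean $d$ and finite third moment.

Such a limit satisfies (4). This follows from (1) and the continuity of $\Phi$, since $t\to\infty$, $\eta t\to0$ and $\mathbb P(n=2d-1)\to1$. Lemma 3.2 gives $X\Rightarrow\chi_d^2$. In particular, $1/X$ is tight.

*Step 3: two expectations.* By (5),

$$\frac At=\Big(\eta tI+\sum_{j=1}^ZX_je_je_j^\top\Big)^{-1}\Rightarrow W^{-1},$$

where $W$ is as in (13) with $m=2d$. Apply Lemma 5.2 with $m=d+2$ and weights $\min(1,X_j)$, whose negative moments are bounded by Lemma 5.3(b). For $\theta$ close to 1 we obtain, uniformly along the sequence,

$$\mathbb P\big(\|A/t\|\ge\varepsilon^{-2}\big)\le C\varepsilon^{5/2}.$$

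So $A/t$ is uniformly integrable, and (13) gives $G/t\to1/(d-1)$.

Next, $t/(1+a+a')\le X$ is uniformly integrable. It converges in law to $ww'/(w+w')$, where $w$ and $w'$ are independent $\chi^2_d$ variables. Their sum is independent of $w/(w+w')\sim\mathrm{Beta}(d/2,d/2)$. Hence

$$t\,\mathbb E\frac1{1+a+a'}\to2d\cdot\frac d{4(d+1)}=\frac{d^2}{2(d+1)} .$$

The product of the two limits is $\kappa^2$. Since $z\to2d$, the claim follows from (8). ∎

**Proof of Theorem 3.3.** By (8), $\nu(\{0\})\ge(1-z/(2d))_+$. Let $\tilde\nu$ be the positive measure obtained from $\nu$ by removing mass $(1-z/(2d))_+$ at zero. Let $\tilde G$ be its Stieltjes transform.

For either sign of $z-2d$, Proposition 5.4 says that

$$\tilde G\,\big(\eta\tilde G+2\kappa\omega_*\big)\to\kappa^2 .$$

The positive solution of the corresponding equality is $G_*=\kappa/(\omega_*+\sqrt{\omega_*^2+\eta})$. The left side above, divided by $\kappa^2$, lies between $\tilde G/G_*$ and its square. Hence $\tilde G/G_*\to1$.

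It suffices to prove the theorem along sequences with $\omega_*/\omega\to\zeta\in[0,\infty]$. Define $\nu_\omega(B)=\omega^{-1}\tilde\nu(\omega^2B)$. For each $s>0$,

$$\int\frac{\nu_\omega(dx)}{x+s}=\omega\,\tilde G(s\omega^2)\ \longrightarrow\ \frac\kappa{\zeta+\sqrt{\zeta^2+s}}=\frac\kappa\pi\int_0^\infty\frac{(x-\zeta^2)_+^{1/2}}{x\,(x+s)}\,dx .$$

The last identity follows from the substitution $x=\zeta^2+y^2$, and both of its sides are zero when $\zeta=\infty$.

The functions $(1+x)/(s+x)$, $s>0$, span a dense subspace of $C[0,\infty]$. Indeed, their closed span contains the constants, separates points, and is an algebra by partial fractions. The measures $\nu_\omega(dx)/(1+x)$ have bounded mass, so they converge weakly on $[0,\infty]$. Their limit has no atoms. Therefore

$$\frac{\tilde\nu([0,\omega^2])}\omega=\nu_\omega([0,1])\ \longrightarrow\ \frac\kappa\pi\int_0^1\frac{(x-\zeta^2)_+^{1/2}}x\,dx=\frac{2\kappa}\pi\int_0^1\Big(1-\frac{\zeta^2}{y^2}\Big)_+^{1/2}dy .$$

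By dominated convergence, the integral term in the theorem, divided by $\omega$, has the same limit. ∎
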